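# Hiding Small Perturbations of Neural Networks and Language Models by Obfuscation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural network obfuscator of Kalavasis et al. [KKO+24] preserves a model only approximately, yet its security guarantee covers only models that agree exactly at every discretized input. We ask whether an obfuscator that may err by $\sigma$ can hide the difference between two networks at distance $\varepsilon\ll\sigma$. Known techniques require $\varepsilon/\sigma$ to be exponentially small in the input dimension.

Assuming subexponentially secure indistinguishability obfuscation and one-way functions, we remove the dependence on the dimension and characterize what can be hidden. Any attack on our obfuscator detects a bias of about $\varepsilon/\sigma$ in an arbitrary Boolean circuit. Conversely, an algorithm that detects such a bias breaks *every* efficient obfuscator. In particular, all negligible perturbations can be hidden if and only if negligible bias is hard to detect in the worst case, and inverse-polynomial perturbations cannot be hidden in general.

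Finally, we show how to release a language model as a sampler that hides negligible changes to all of its next-token distributions at once.

## 1 Introduction

A firm that ships a trained model also ships whatever its weights reveal about the training process. Kalavasis et al. [KKO+24] study a pipeline meant to limit this exposure. The network is converted to a Boolean circuit, passed through indistinguishability obfuscation (iO) [BGI+01], and converted back to a network. Building on [GKVZ22], they show that this pipeline can conceal a backdoor. We study what it can conceal on behalf of an honest firm.

Suppose that a hospital receives a model from a contractor and obfuscates it before publication. The contractor could have encoded patient records in the model while barely changing its predictions, for instance in the low-order bits of the weights [SRS17]. The hospital does not know the encoding. It is willing to move every prediction by $0.01$, and would like the release to carry no trace of a far smaller change. The definition of iO promises nothing here, because the clean and the altered model compute different functions. This leads to our question:

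> *How close must two neural networks be for an obfuscator to make them indistinguishable?*

**Rounding & Noise.** One might round the output to a multiple of $\sigma$ before obfuscating. Two networks at distance $\varepsilon$ can then fall on opposite sides of a rounding threshold. With random thresholds this happens with probability about $\varepsilon/\sigma$ at each input. But a network on $[0,1]^n$ has at least $2^n$ discretized inputs, and one disagreement voids the iO guarantee. The theory of probabilistic iO [CLTV15] pays the same union bound, and so needs $\varepsilon/\sigma<2^{-n}$.

**Our Contribution.** We give an obfuscator whose tolerance is independent of the dimension and of the Lipschitz constant. We also show that it is essentially the best one: its security is equivalent to the worst-case hardness of a basic problem about circuits, and the same problem limits all other obfuscators.

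### 1.1 Our Results

Let $\lambda$ be the security parameter. All our theorems assume subexponentially secure iO and one-way functions (Assumption 2.4).

**Definition 1.1** (Tolerance; Informal, see Definition 2.2). An obfuscator has *error* $\sigma$ if its output is within $\sigma$ of the given network on all of $[0,1]^n$. It has *tolerance* $\varepsilon$ if networks with a common size bound and $\|f-g\|_\infty\le\varepsilon$ have indistinguishable obfuscations.

The distinguisher knows $f$ and $g$ and sees all the released weights. In the spirit of [GR07], tolerance says that anything learned from the release could have been learned from any $\varepsilon$-approximation of $f$ within the size bound.

**Theorem 1.2** (Informal, see Theorem 4.1). *There is an efficient obfuscator for ReLU networks with error $\sigma$ and tolerance $\sigma\cdot2^{-\mathrm{polylog}(\lambda)}$.*

To locate the limit, consider *balance testing*: given a Boolean circuit, decide whether it accepts exactly half of its inputs or has bias at least $\gamma$. Random sampling solves this with $O(1/\gamma^2)$ evaluations.

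**Theorem 1.3** (Informal, see Theorems 4.1 and 4.2).

1. *A size-$T$ distinguisher with constant advantage against our obfuscator, for any one pair of $\varepsilon$-close networks, gives a worst-case balance tester of size $O(T)+\mathrm{poly}$ for bias $\mathrm{polylog}(\lambda)\cdot\varepsilon/\sigma$.*
2. *For every efficient obfuscator with error $\sigma$, a size-$T$ balance tester for bias $\varepsilon/(32\sigma)$ gives a distinguisher of size $O(T)+\mathrm{poly}$ with advantage $0.9$ for some pair of $\varepsilon$-close, 2-Lipschitz networks.*

Here $T$ is any polynomial. The overheads and the sizes of the tested circuits are fixed polynomials that do not depend on $T$ or $\varepsilon$.

**Corollary 1.4** (Informal, see Corollary 4.3). *An obfuscator that hides every negligible perturbation exists if and only if balance testing is hard for every negligible bias. This holds under the non-uniform exponential time hypothesis (ETH).*

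| | Tolerated ratio $\varepsilon/\sigma$ | Further assumption |
|---|---|---|
| [KKO+24] | no guarantee | |
| Output noise with [CLTV15] | $2^{-N}\cdot\mathsf{negl}(\lambda)$ | none |
| **Our Work** | $2^{-\mathrm{polylog}(\lambda)}$ | none |
| **Our Work** | every negligible ratio | balance testing is hard (necessary) |

*Table 1: Comparison with prior work. Here $N\ge n$ is the bit length of a discretized input.*

**Language Models.** Our main tool applies to randomized programs with computable output probabilities. It lets us release a language model as a deterministic map from a context and a seed to a token. Under ETH, two models whose next-token distributions are negligibly close in total variation at every context have indistinguishable releases (Theorem 4.4).

**Conclusion & Open Questions.** How finely an observer can resolve an obfuscated model is governed by how small a bias can be detected in a circuit. We do not determine the cost of the latter: under a strong exponential time hypothesis its exponent lies between 1 and 2 (Section 5). We also leave open whether the polylogarithmic loss in Theorem 1.3 is needed, and whether our main tool extends to all statistically close samplers.

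### 1.2 Related Work

**Comparison with [KKO+24].** We keep their pipeline and add a randomized rounding step. Their backdoor is a branch guarded by a trigger that nobody can find, a technique that goes back to [SW14]. We use such branches only inside proofs, to show that the honest obfuscator is secure and to make balance testers robust.

**Comparison with [CLTV15].** Canetti, Lin, Tessaro and Vaikuntanathan obfuscate a sampler by deriving its coins from a puncturable pseudorandom function. They prove security when two samplers with $N$-bit inputs are $2^{-N}\mathsf{negl}(\lambda)$-indistinguishable at each input, and propose the construction as a candidate for stronger notions. We use their construction and their theorem (Lemma 3.1). Our Theorem 3.4 removes the factor $2^{-N}$ for a broad class of statistically close samplers. Agrikola, Couteau and Hofheinz [ACH20] avoid subexponential reductions for special input domains, whereas our domain is unrestricted.

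**Other related works.** Approximate obfuscation [BV16, BBF16] permits errors on a fraction of the inputs, but its security notion still concerns equivalent circuits. We know of no earlier study of tolerance in our sense.

Our proofs borrow several ideas. Embedding worst-case satisfiability in an obfuscated program appears in [KMN+14], and in fine-grained form in [IL25]. Sparse triggers and exchanges of distributions are also tools in [SZ25]. Our handling of rare outputs resembles the use of samplable sparse relations in [HL18]. Writing two multiplicatively close distributions as post-processings of two coins is the reduction to randomized response from differential privacy [KOV15]. Our lower bound adapts correlation attacks [BUV14, DSSUV15] and the use of cryptography against efficient data release [DNR+09, BZ14].

## 2 Preliminaries

Logarithms are binary. The size of a circuit counts its inputs and gates.

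### 2.1 Computational Indistinguishability

All objects are indexed by $\lambda$. Adversaries are non-uniform randomized circuits. The *advantage* of $D$ on $X,Y$ is $|\Pr[D(X)=1]-\Pr[D(Y)=1]|$. We write $X\approx Y$ if every polynomial-size $D$ has advantage $\mathsf{negl}(\lambda)=\lambda^{-\omega(1)}$.

A negligible bound that holds for every sequence of objects of a given polynomial size holds uniformly over those objects, since we may pick the worst one for each $\lambda$. The conclusion of each reduction below holds for all sufficiently large $\lambda$ at which its hypothesis holds.

### 2.2 Obfuscating Neural Networks

A *network* is a feedforward ReLU network with rational parameters that maps $[0,1]^n$ into $[0,1]$. Its *size* $s\ge n$ is the length of its binary description. It can be evaluated exactly at rational points in polynomial time. It is $2^s$-Lipschitz for $\|\cdot\|_\infty$, because the sum over paths of the products of absolute weights is at most $\prod_e(1+|w_e|)\le2^s$.

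**Definition 2.1** (Obfuscator). An *obfuscator* $\mathcal O$ is a probabilistic polynomial-time algorithm. It receives $1^\lambda$, $1^s$, a power of two $\sigma\in[2^{-\lambda},1/4]$, and a network $f$ of size at most $s$. It outputs a network $\mathcal O(f)$ with $\|\mathcal O(f)-f\|_\infty\le\sigma$, except with negligible probability.

**Definition 2.2** (Tolerance). $\mathcal O$ has *tolerance* $\varepsilon(\lambda)$ at error $\sigma(\lambda)$ if $\mathcal O(f)\approx\mathcal O(g)$ for every polynomial $s$ and all networks $f,g$ of size at most $s$ on the same domain with $\|f-g\|_\infty\le\varepsilon$. It is *fully tolerant* if this holds whenever $\varepsilon/\sigma$ is negligible.

### 2.3 Balance Testing

For a circuit $G$ with one output bit, let $\mathrm{bias}(G)=\Pr_y[G(y)=1]-1/2$, where $y$ is uniform.

**Definition 2.3** (Balance Tester). An *$(m,\gamma)$-tester* is a randomized circuit that reads the description of a circuit $G$ of size at most $m$. It accepts with probability at least $2/3$ if $\mathrm{bias}(G)=0$, and rejects with probability at least $2/3$ if $|\mathrm{bias}(G)|\ge\gamma$. We say that *balance testing is hard* if there is no negligible $\gamma$ for which $(m,\gamma(m))$-testers of size $\mathrm{poly}(m)$ exist for infinitely many $m$.

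A tester decides satisfiability of circuits $\varphi$ with $v\le\log(1/\gamma)-1$ inputs, because the circuit $(y_0,y)\mapsto y_0\vee\varphi(y)$ has

$$\text{bias }0\text{ if }\varphi\text{ is unsatisfiable},\qquad\text{bias at least }2^{-v-1}\text{ otherwise}.\tag{2.1}$$

By *ETH* we mean that, for some $c>0$ and all large $v$, 3-SAT on $v$ variables requires circuits of size $2^{cv}$.

### 2.4 Cryptography

An indistinguishability obfuscator maps a circuit, in probabilistic polynomial time, to a circuit that always computes the same function. Its outputs on equivalent circuits of equal size are indistinguishable. As in [CLTV15], we assume the following throughout.

**Assumption 2.4.** There are $a>0$, an indistinguishability obfuscator and a one-way function such that, for all large security parameters $\kappa$, circuits of size $2^{\kappa^a}$ have distinguishing advantage and inversion probability at most $2^{-\kappa^a}$.

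Such one-way functions give subexponentially secure *puncturable pseudorandom functions* $\mathsf{PRF}_K$ (see [BW13, SW14, CLTV15]). A key punctured at one or two fixed points evaluates $\mathsf{PRF}_K$ everywhere else. Given that key, the values at those points are indistinguishable from uniform.

We say that $\mathsf{iO}$ and $\mathsf{PRF}$ are run at *level* $\Lambda$ if circuits of size $2^\Lambda$ have advantage at most $2^{-\Lambda}$. This needs only a security parameter polynomial in $\Lambda$ and the sizes involved.

**Definition 2.5** (Safe Length). An integer function $\ell$ with $\omega(\log\lambda)\le\ell\le\mathrm{polylog}(\lambda)$ is *safe* if no circuit family of size $\mathrm{poly}(\lambda)$ decides, for infinitely many $\lambda$, satisfiability of circuits with $\ell$ inputs and size at most $\sqrt\lambda$.

Randomized deciders are no stronger, since one can amplify and then fix the coins.

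**Lemma 2.6.** *For some integer $c$, the length $\lceil\log\lambda\rceil^c$ is safe. Under ETH, every $\ell$ in the range of Definition 2.5 is safe and balance testing is hard.*

*Proof.* Take $c\ge\max(2,2/a)$. A decider inverts the one-way function on $\ell$ bits by prefix search, in size $\mathrm{poly}(\lambda)<2^{\ell^a}$. For the second claim, 3-CNFs on $\ell$ variables have size $O(\ell^3)\le\sqrt\lambda$, and $\mathrm{poly}(\lambda)=2^{o(\ell)}$. Finally, by (2.1), polynomial-size testers for a negligible $\gamma$ would make $\min(\lfloor\log(1/\gamma)\rfloor-1,\lceil\log\lambda\rceil^2)$ unsafe. ∎

## 3 Overview of Our Approach and Technical Tools

**Honest Obfuscated Pipeline.** We discretize the input, round the output up or down at random, derive the coins from a pseudorandom function, apply iO, and convert the result to a network. The rounding probability is a steep sigmoid. A small change in $f(x)$ therefore changes the probability of each outcome by a small *factor*, unless that outcome is very rare.

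**Security.** The truth tables obtained from $f$ and from $g$ can be statistically far apart, so changing one input at a time cannot suffice. We change all inputs together, in three steps.

1. We plant an undetectable backdoor that occasionally outputs the rare outcomes. Afterwards the two output distributions are multiplicatively close at every input.
2. We rewrite both programs as one program that tosses a coin. A slight bias toward tails gives the distribution for $f$, and a slight bias toward heads gives the one for $g$. The same coin serves at every input.
3. We mix a worst-case circuit into this coin with a random weight. A balanced circuit leaves the distinguisher's advantage intact. A biased one shifts the coin by a random amount and destroys the advantage. Measuring the advantage thus tests balance.

### 3.1 Tool #1: Obfuscating Nearly Equal Samplers

A *sampler* is a circuit $S(x;r)$ with input $x\in\{0,1\}^N$ and coins $r$. For a polynomial bound $B$ on its size, define

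$$\mathsf{piO}_B(S)=\mathsf{iO}\big(x\mapsto S(x;\mathsf{PRF}_K(x))\big).$$

Here $K$ is a fresh key, $\mathsf{PRF}_K$ has $B$ output bits, and both primitives run at level $B+\lambda$. The circuit is padded to a fixed size $\mathrm{poly}(B,\lambda)$ that accommodates the proofs of the next two lemmas. Both lemmas are essentially known, and we prove them in Appendix A for completeness.

**Lemma 3.1** (Exchange [CLTV15]). *If samplers $S,S'$ of size at most $B$ are within statistical distance $\eta$ at every input, then polynomial-size circuits have advantage at most $2^N\eta+O(2^{-\lambda})$ on $\mathsf{piO}_B(S),\mathsf{piO}_B(S')$.*

**Lemma 3.2** (Hidden Trigger). *Let $\ell$ be safe. Let $C_0,C_1,V$ be polynomial-size circuits on the same inputs, where $V$ has $\ell$ output bits. Put $W_u(x)=C_1(x)$ if $V(x)=u$, and $W_u(x)=C_0(x)$ otherwise. Then $\mathsf{iO}(C_0)\approx\mathsf{iO}(W_u)$ for uniform $u\in\{0,1\}^\ell$. Here $\mathsf{iO}$ has level at least $\lambda$, and the circuits are padded to a common polynomial size exceeding a large constant times $|C_0|+|C_1|+|V|+\lambda$.*

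**Definition 3.3** (Kernels and Closeness). A *kernel* of size $s$ is a family of distributions $(P_x)_{x\in\{0,1\}^N}$ on strings of a fixed length, together with two circuits of size at most $s$. One computes $P_x(y)$ exactly as a fraction. The other samples $P_x$ within statistical distance $2^{-N-\lambda}$. Kernels $P,Q$ of size $s$ are *$(\gamma,\delta)$-close* if some kernel $U$ of size $s$ satisfies

$$|P_x(y)-Q_x(y)|\le\gamma\,\big(P_x(y)+Q_x(y)\big)+\delta\,U_x(y)\qquad\text{for all }x,y.$$

Let $\mathsf{KObf}(P)$ be $\mathsf{piO}_B$ applied to the sampler of $P$, where $B=B(s,\lambda)$ is a sufficiently large fixed polynomial.

**Theorem 3.4** (From Distinguishers to Balance Testers). *There is a polynomial $p$ with the following property. Let $\ell$ be safe, let $\gamma\in[2^{-2\ell},1/2]$ be a multiple of $2^{-\lambda}$, and let $P,Q$ be $(\gamma,2^{-3\ell})$-close kernels of size $s=\mathrm{poly}(\lambda)$. Suppose a circuit of size $T=\mathrm{poly}(\lambda)$ has advantage at least $\alpha=1/\mathrm{poly}(\lambda)$ on $\mathsf{KObf}(P),\mathsf{KObf}(Q)$. Then there is a $(\lambda,4\gamma/\alpha)$-tester of size $O\big((T+p(s,\lambda))/\alpha^2\big)$.*

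*Consequently $\mathsf{KObf}(P)\approx\mathsf{KObf}(Q)$ if $\gamma=2^{-2\ell}$, or if $\gamma$ is negligible and balance testing is hard.*

The closeness parameters do not involve $N$. The proof is in Appendix A.3.

**Example 3.5** (Noise Flooding). Let $P_x$ and $Q_x$ be uniform on integer intervals of length $M$ that start at efficiently computable points $a(x)$ and $a'(x)$. Take $U_x$ uniform on their symmetric difference, or arbitrary if it is empty. The kernels are $(0,2^{-3\ell})$-close once $M\ge2^{3\ell+1}\max_x|a(x)-a'(x)|$. So quasi-polynomial flooding suffices inside an obfuscated program, where Lemma 3.1 needs a factor above $2^N$.

### 3.2 Tool #2: From Neural Networks to Samplers and Back

For an integer $q\ge1$, let

$$\psi(a)=\frac{a^q}{a^q+(1-a)^q}\quad(0\le a\le1),\qquad\psi(a)=0\quad(a<0).$$

For real $t$ and integer $i$, put $R_t(i)=\psi(1-|t-i|)$. Since $\psi(a)+\psi(1-a)=1$ on $[0,1]$, this is a distribution on $\{\lfloor t\rfloor,\lceil t\rceil\}$.

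**Lemma 3.6** (Smooth Rounding). *If $|t-t'|\le\eta\le1/20$, then for all $i$,*

$$|R_t(i)-R_{t'}(i)|\le7q\eta\,\big(R_t(i)+R_{t'}(i)\big)+3^{-q}.$$

To return to networks we use the median construction of [FGHS22, KKO+24], in the following form.

**Lemma 3.7** (Boolean to ANN). *Let $J=2^k$, and let a circuit $C$ map each $z\in\{0,\dots,J\}^n$ to a binary fraction in $[0,1]$. From $C$, $n$ and $k$ one can compute in polynomial time a network $F$ with the following property. For every $x\in[0,1]^n$, the value $F(x)$ lies between the least and the greatest $C(z)$ with $\|z/J-x\|_\infty\le1/J$.*

Both proofs are in Appendix B.

## 4 Our Main Results

The proofs for this section are in Appendix C.

### 4.1 Tolerant Obfuscation of Deep Neural Networks

Fix the safe length $\ell=\lceil\log\lambda\rceil^c$ of Lemma 2.6. Our obfuscator $\mathcal O^*$ works as follows.

1. **Discretize.** Set $\tau=\sigma/2$ and $J=2^s/\tau$. Encode $z\in\{0,\dots,J\}^n$ in $N=n(1+\log J)$ bits, reading any coordinate above $J$ as $J$.
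2. **Round.** Let $P^f_z$ be the law of $\tau i$, where $i\sim R_t$, $t=f(z/J)/\tau$ and $q=2\ell$. Its sampler chooses between $\tau\lfloor t\rfloor$ and $\tau\lceil t\rceil$ using $N+\lambda$ coins. This is a kernel whose size is bounded by a fixed polynomial in $s$ and $\lambda$.
3. **Apply iO.** Compute $C=\mathsf{KObf}(P^f)$.
4. **Convert the Circuit to an ANN.** Output the network that Lemma 3.7 builds from $C$.

**Theorem 4.1** (Tolerant Obfuscation). *$\mathcal O^*$ runs in polynomial time and has the following properties.*

1. *With probability one, $\|\mathcal O^*(f)-f\|_\infty\le\sigma$.*
2. *Let $\varepsilon\ge2^{-2\ell}\sigma$ be a power of two, and let $f,g$ have size at most $s=\mathrm{poly}(\lambda)$ with $\|f-g\|_\infty\le\varepsilon$. A circuit of size $T=\mathrm{poly}(\lambda)$ with advantage at least $\alpha=1/\mathrm{poly}(\lambda)$ on $\mathcal O^*(f),\mathcal O^*(g)$ gives a $\big(\lambda,\frac{112\,\ell\,\varepsilon}{\alpha\sigma}\big)$-tester of size $O\big((T+p^*(s,\lambda))/\alpha^2\big)$, for a fixed polynomial $p^*$.*
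3. *$\mathcal O^*$ has tolerance $2^{-2\ell}\sigma$. If balance testing is hard, it is fully tolerant.*

### 4.2 A Matching Attack on Every Obfuscator

**Theorem 4.2** (From Balance Testers to Distinguishers). *There is a polynomial $s_0$ such that every obfuscator $\mathcal O$, run with size bound $s_0(\lambda)$, admits a polynomial $m$ with the following property. Let $2^{-\lambda}\le\varepsilon\le\sigma\le1/4$ be powers of two. For each resource bound below, there are 2-Lipschitz networks $f_0,f_1$ of size at most $s_0(\lambda)$, with $\|f_0-f_1\|_\infty\le\varepsilon$, whose obfuscations can be distinguished with advantage $0.9$ within that bound:*

1. *$O(\sigma^2/\varepsilon^2)$ evaluations of the released network, and size $(\sigma/\varepsilon)^2\,\mathrm{poly}(\lambda)$;*
2. *size $O(T)+\mathrm{poly}(\lambda)$, provided that an $\big(m(\lambda),\frac{\varepsilon}{32\sigma}\big)$-tester of polynomial size $T$ exists.*

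*The terms $\mathrm{poly}(\lambda)$ depend only on $\mathcal O$.*

The networks differ by $\pm\varepsilon$ in a pseudorandom pattern. An efficient obfuscator that holds only one of them cannot learn the pattern, so its errors cannot cancel the correlation with it.

**Corollary 4.3** (Characterization). *The following are equivalent.*

- (a) *Balance testing is hard.*
- (b) *$\mathcal O^*$ is fully tolerant.*
- (c) *Some obfuscator, at error $1/4$ and on 2-Lipschitz networks, has tolerance $\varepsilon$ for every negligible $\varepsilon$.*

*Moreover, no obfuscator has inverse-polynomial tolerance, even at error $1/4$.*

### 4.3 Tolerant Obfuscation of Language Models

A *language model* of size $s$ is a circuit $f$ of size at most $s$ that maps a context $c\in\{0,1\}^n$ to a distribution $f(c)$ on a vocabulary $\mathcal T$, listed as fractions. Its *release* is $\widetilde f=\mathsf{KObf}(P)$ for the kernel $P_{(c,w)}=f(c)$, where the user supplies a seed $w\in\{0,1\}^{n+4\lambda}$. Text is generated by calling $\widetilde f$ with fresh seeds.

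**Theorem 4.4** (Tolerant Obfuscation of LMs). *Let $f,g$ be language models of size $s=\mathrm{poly}(\lambda)$ with the same contexts and vocabulary.*

1. *Except with negligible probability, for all $c$ simultaneously, the law of $\widetilde f(c,w)$ over uniform $w$ is within statistical distance $2^{-\lambda}$ of $f(c)$.*
2. *If $f(c)$ and $g(c)$ are within statistical distance $2^{-4\ell}$ for all $c$, where $\ell$ is any safe length, then $\widetilde f\approx\widetilde g$. Under ETH, any negligible distance suffices.*
3. *If all corresponding token probabilities agree within a factor $e^{\gamma}$ for a negligible $\gamma$, and balance testing is hard, then $\widetilde f\approx\widetilde g$.*

## 5 Obfuscation and the Privacy of Training Data

Theorem 4.1 protects the hospital of Section 1 from every encoding that stays within the size bound and moves the model by at most $2^{-2\ell}\sigma$. A single training example may well move a model by an inverse polynomial. By Theorem 4.2, no obfuscator hides all changes of that magnitude. Our hard pair is constructed rather than trained, so guarantees for particular learning algorithms remain possible.

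**The obstacle is computational.** Consider the exponential mechanism [MT07], which outputs a network $F$ of size at most $s$ with probability proportional to $\exp(-k\|F-f\|_\infty/\sigma)$, where $k=s+1+\lambda$. There are at most $2^{s+1}$ candidates and $f$ has weight one, so the error exceeds $\sigma$ with probability at most $2^{-\lambda}$. Moving $f$ by $\varepsilon$ changes each probability by a factor of at most $e^{2k\varepsilon/\sigma}$. At $\varepsilon\le\sigma/(10k)$, this inefficient procedure keeps every advantage below $0.2$. At the same inverse-polynomial scale, Theorem 4.2 breaks every efficient obfuscator with advantage $0.9$.

**The cost of an attack.** Let $\sigma/\varepsilon=\Theta(\lambda^b)$ for a constant $b$, and suppose that it exceeds $p^*(s,\lambda)^2$. By Theorem 4.1 and (2.1), a size-$T$ attack on $\mathcal O^*$ with constant advantage decides satisfiability on $v=\log(\sigma/\varepsilon)-O(\log\log\lambda)$ variables in size $O(T+p^*)$. If satisfiability of polynomial-size circuits with $v$ inputs needs non-uniform size $2^{(1-o(1))v}$, then $T\ge(\sigma/\varepsilon)^{1-o(1)}$. If random sampling is an essentially optimal balance tester, the exponent becomes 2, which matches Theorem 4.2.

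## A Proofs of Section 3.1

### A.1 Proof of Lemma 3.1

For $0\le j\le2^N$, hybrid $j$ obfuscates the circuit that runs $S'$ on inputs $x<j$ and $S$ on the others, with coins $\mathsf{PRF}_K(x)$. The extreme hybrids use circuits equivalent to those of $\mathsf{piO}_B(S)$ and $\mathsf{piO}_B(S')$.

To pass from $j$ to $j+1$, puncture $K$ at $j$ and hard-wire the output $S(j;\mathsf{PRF}_K(j))$. This preserves the function. Replace $\mathsf{PRF}_K(j)$ by a uniform string. Replace the hard-wired sample of $S$ by one of $S'$, at cost $\eta$. Then undo the first two changes. Each step costs $\eta+O(2^{-B-\lambda})$, and $N\le B$. ∎

### A.2 Proof of Lemma 3.2

Suppose $D$ accepts $\mathsf{iO}(C_0)$ and $\mathsf{iO}(W_u)$ with probabilities $p_0$ and $p_1$, where $|p_0-p_1|\ge1/\mathrm{poly}(\lambda)$ infinitely often. Let $\varphi$ be a circuit with $\ell$ inputs, size at most $\lambda$, and at most one satisfying assignment. Choose $v\in\{0,1\}^\ell$ uniformly and run $D$ on the padded obfuscation of

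$$x\mapsto\begin{cases}C_1(x)&\text{if }\varphi(V(x)\oplus v)=1,\\ C_0(x)&\text{otherwise.}\end{cases}$$

If $\varphi$ is unsatisfiable, this circuit is equivalent to $C_0$. If $w$ is its only solution, the circuit is equivalent to $W_{w\oplus v}$, and $w\oplus v$ is uniform. So $D$ accepts with probability $p_0\pm2^{-\lambda}$ or $p_1\pm2^{-\lambda}$, respectively. These numbers do not depend on $\varphi$. With a threshold as advice, polynomially many repetitions decide between the two cases with exponentially small error.

The isolation lemma [VV86] adds $O(\ell^2)$ gates and no inputs to a circuit. It preserves unsatisfiability, and makes a satisfiable circuit uniquely satisfiable with probability $\Omega(1/\ell)$. We can therefore decide satisfiability for all circuits with $\ell$ inputs and size at most $\sqrt\lambda$, which contradicts safety. ∎

### A.3 Proof of Theorem 3.4

Let $D$ be the distinguisher and $U$ the kernel from Definition 3.3. Every sampler below has size bounded by a fixed polynomial in $s$ and $\lambda$, which we take as $B$. Call a sampler *accurate* for a family of distributions if it is within $\mathrm{poly}(\lambda)\,2^{-N-\lambda}$ of that family at every input. By Lemma 3.1, accurate samplers for the same family have indistinguishable obfuscations.

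**Step 1: Planting a backdoor.** Put $\rho=2^{-\ell}$ and

$$P'=(1-\rho)P+\rho U,\qquad Q'=(1-\rho)Q+\rho U.$$

For $u\in\{0,1\}^\ell$, let the sampler $S_u$ use three disjoint blocks of coins. The first is the block used by the sampler of $P$, the second is for the sampler of $U$, and the third has length $\ell$. The sampler $S_u$ draws from $U_x$ if the third block equals $u$, and from $P_x$ otherwise. For every fixed $u$, it is accurate for $P'$.

For each key $K$, apply Lemma 3.2 with $C_0$ and $C_1$ the samplers of $P$ and $U$ run on their blocks of $\mathsf{PRF}_K(x)$, and with $V(x)$ the third block. This gives $\mathsf{KObf}(P)\approx\mathsf{piO}_B(S_u)$ for uniform $u$. Hence $\mathsf{KObf}(P)$ is indistinguishable from the obfuscation of any accurate sampler for $P'$. The same holds for $Q$ and $Q'$.

Since $2^{-3\ell}\le\gamma\rho$, we have pointwise

$$|P'-Q'|\le(1-\rho)\gamma(P+Q)+\gamma\rho U\le\gamma(P'+Q').\tag{A.1}$$

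**Step 2: Isolating a coin.** For $\beta\in[-\frac12,\frac12]$, define

$$H^\beta=\frac{P'+Q'}2+\frac\beta\gamma\,(Q'-P').$$

By (A.1), $0\le H^\beta\le P'+Q'$. Each $H^\beta_x$ has total mass one, so it is a distribution. Also

$$H^{-\gamma/2}=P',\qquad H^{\gamma/2}=Q',\qquad H^\beta=(\tfrac12+\beta)H^{1/2}+(\tfrac12-\beta)H^{-1/2}.$$

We sample $H^{\pm1/2}_x$ by rejection. Draw $y$ from $(P'_x+Q'_x)/2$ and keep it with the computable probability $H_x^{\pm1/2}(y)/(P'_x(y)+Q'_x(y))$, discarding it if the denominator vanishes. An ideal round succeeds with probability exactly $1/2$. So $N+\lambda$ rounds, with probabilities rounded to $N+\lambda$ bits, give an accurate sampler.

Let $S^\beta$ toss a coin with heads probability $\frac12+\beta$, rounded to $N+\lambda$ bits. It samples $H^{1/2}_x$ on heads and $H^{-1/2}_x$ on tails. Define the step function

$$A(\beta)=\Pr\big[D(\mathsf{piO}_B(S^\beta))=1\big]\in[0,1].$$

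Then $D$ accepts the obfuscation of *any* accurate sampler for $H^\beta$ with probability $A(\beta)\pm\mathsf{negl}(\lambda)$, uniformly in $\beta$. By Step 1,

$$|A(\gamma/2)-A(-\gamma/2)|\ge\alpha-\mathsf{negl}(\lambda).\tag{A.2}$$

**Step 3: Testing balance.** We are given a circuit $G$ of size at most $\lambda$ with unknown bias $b$. For $\theta\in[0,\frac12]$ and $\beta_0=\pm\gamma/2$, consider the following coin. With probability $\theta$, it returns the value of $G$ on a uniform input. Otherwise it returns heads with probability $\frac12+\beta_0/(1-\theta)$, which lies in $[0,1]$ because $|\beta_0|\le\frac14$. Its overall heads probability is $\frac12+\beta_0+\theta b$.

Use this coin to choose between $H^{1/2}$ and $H^{-1/2}$. With $\theta$ and the other probability truncated to $N+\lambda$ bits, the result is an accurate sampler for $H^{\beta_0+\theta b}$. It can be built from $G$ without knowing $b$.

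A *trial* picks $\theta$ uniformly from $[0,\frac12]$, hard-wires it in this sampler, applies $\mathsf{piO}_B$, and runs $D$. For the two signs of $\beta_0$, a trial accepts with probability

$$a_\pm=\mathbb E_\theta\,A(\pm\gamma/2+\theta b)\pm\mathsf{negl}(\lambda).$$

- If $b=0$, then (A.2) gives $|a_+-a_-|\ge\alpha-\mathsf{negl}(\lambda)$.
- If $|b|\ge4\gamma/\alpha$, the two arguments of $A$ are uniform on intervals of length $|b|/2$ that are shifted by $\gamma$. Their statistical distance is at most $2\gamma/|b|\le\alpha/2$. Hence $|a_+-a_-|\le\alpha/2+\mathsf{negl}(\lambda)$.

The tester uses $O(1/\alpha^2)$ trials to estimate $|a_+-a_-|$ within $\alpha/8$ with probability $2/3$. It accepts if the estimate is at least $3\alpha/4$. Each trial has size $T+p(s,\lambda)$ for a fixed polynomial $p$.

**Consequences.** If $\gamma=2^{-2\ell}$, then $4\gamma/\alpha\le2^{-\ell-1}$ for large $\lambda$, and (2.1) contradicts safety. If $\gamma$ is negligible, so is $4\gamma/\alpha$, and the tester contradicts the hardness of balance testing. ∎

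## B Proofs of Section 3.2

### B.1 Proof of Lemma 3.6

Let $a\le a'$ be the numbers $1-|t-i|$ and $1-|t'-i|$ in increasing order, so that $a'-a\le\eta$. The function $\psi$ is nondecreasing. If $a\le1/5$, then $a'\le1/4$ and both values of $\psi$ are at most $3^{-q}$.

Otherwise $[a,a']\subseteq[1/5,1]$. There

$$\frac{\psi'(u)}{\psi(u)}=\frac{q\,(1-u)^{q-1}}{u\,\big(u^q+(1-u)^q\big)}.$$

This is at most $q/(u(1-u))\le25q/4$ on $[1/5,1/2]$, and at most $q/u^2\le4q$ on $[1/2,1]$. So $\psi(a')-\psi(a)\le7q\eta\,\psi(a')$. ∎

### B.2 Proof of Lemma 3.7

Let $\Delta=1/(2n+1)$, and let $\mathrm{clip}$ be the projection onto $[0,1]$. For $t\in[0,2J)$, set $t_k=t$ and, for $j=k,\dots,0$,

$$b_j=\mathrm{clip}\big((t_j-2^j+\Delta)/\Delta\big),\qquad t_{j-1}=t_j-2^jb_j.$$

This is a ReLU computation. If the fractional part of $t$ is at most $1-\Delta$, induction shows that the $b_j$ are the bits of $\lfloor t\rfloor$.

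For each shift $r=0,\dots,2n$, apply this to the $n$ numbers $Jx_i+r\Delta$. Feed the results to $C$, with AND, OR and NOT realized as $\min$, $\max$ and $u\mapsto1-u$, and combine the output bits linearly.

For each coordinate, at most one shift has its fractional part in $(1-\Delta,1)$. So at least $n+1$ of the $2n+1$ results equal $C(z)$ for some grid point $z$ with $\|z-Jx\|_\infty\le1$. The median lies between two such results. Compute it with a sorting network of $\min$ and $\max$ gates. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1

Each step runs in time $\mathrm{poly}(s,\lambda)$. Whatever its coins, the sampler returns a value in $[0,1]$ within $\tau$ of $f(z/J)$, and iO preserves the function. If $\|z/J-x\|_\infty\le1/J$, then $|f(z/J)-f(x)|\le2^s/J=\tau$. Lemma 3.7 now gives error at most $2\tau=\sigma$, which is Item 1.

For Item 2, put $\eta=2\varepsilon/\sigma$ and $\gamma=7q\eta=28\ell\varepsilon/\sigma$. If $\gamma>1/2$, no circuit has bias $4\gamma/\alpha$ and the claim is trivial. Otherwise $\eta\le1/20$, and $\gamma\ge2^{-2\ell}$ is a multiple of $2^{-\lambda}$.

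Let $t=f(z/J)/\tau$ and $t'=g(z/J)/\tau$, so that $|t-t'|\le\eta$. Let $U_z$ be uniform on the multiset

$$\{\tau\lfloor t\rfloor,\ \tau\lceil t\rceil,\ \tau\lfloor t'\rfloor,\ \tau\lceil t'\rceil\}.$$

We take the size bound in Step 2 of $\mathcal O^*$ large enough to cover $U$. By Lemma 3.6, the kernels $P^f,P^g$ are $(\gamma,4\cdot9^{-\ell})$-close, and $4\cdot9^{-\ell}\le2^{-3\ell}$ for large $\lambda$.

Step 4 uses only the obfuscated circuit and the public parameters. A distinguisher for $\mathcal O^*$ is thus one for $\mathsf{KObf}$, at a fixed polynomial cost. Theorem 3.4 gives Item 2.

For Item 3, first take $\varepsilon=2^{-2\ell}\sigma$. The bias in Item 2 is then below $2^{-\ell-1}$ for large $\lambda$, which contradicts safety by (2.1). For any negligible $\varepsilon/\sigma$, round $\max(\varepsilon,2^{-2\ell}\sigma)$ up to a power of two. The bias in Item 2 is then negligible, which contradicts the hardness of balance testing. ∎

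### C.2 Proof of Theorem 4.2

**The networks.** Let $M=1/\varepsilon\ge4$ and $d=5\lambda$, and run all primitives at level $5\lambda$. For $z\in\{0,1\}^d$, read $\mathsf{PRF}_K(z)$ as a pair

$$(h_0(z),\xi(z))\in\{0,\dots,M-1\}\times\{\pm1\}.$$

Let $h_1(z)$ be $h_0(z)+\xi(z)$ clipped to $[0,M-1]$. For $i\in\{0,1\}$, let $C_i$ be an obfuscation of the circuit for $h_i$, padded to allow puncturing at two points.

For $x\in[0,1]^d$, put $r(x)=\min_j|2x_j-1|$ and $z(x)_j=\mathbb 1[x_j>1/2]$. Then $\min(r(x),\mathrm{ReLU}(2x_j-1))=r(x)z(x)_j$. Simulate $C_i$ on these scaled bits, using $\min$, $\max$ and $u\mapsto r(x)-u$ for its gates. This gives a network

$$f_i(x)=\varepsilon\,r(x)\,h_i(z(x)),$$

built from $C_i$ and $\varepsilon$ alone. Its size is at most a fixed polynomial $s_0(\lambda)$, since $\log M\le\lambda$. It is continuous, and on each region where $z(x)$ is constant it is a multiple of $r$ with coefficient in $[0,1]$. Hence it is 2-Lipschitz. Moreover $\|f_0-f_1\|_\infty\le\varepsilon$, and $f_i(z)=\varepsilon h_i(z)$ at the vertices of the cube.

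**The statistic.** For a network $F$, let

$$X_F(z)=\xi(z)\cdot\mathrm{clip}_{[-2\sigma,2\sigma]}\big(F(z)-\varepsilon h_0(z)\big),\qquad\Phi(F)=\mathbb E_zX_F(z),$$

where $z$ is a uniform vertex. Let $F_i=\mathcal O(f_i)$. We claim that, except with negligible probability over $K$ and all coins,

$$|\Phi(F_0)|\le2^{-2\lambda}\qquad\text{and}\qquad\Phi(F_1)\ge\varepsilon/5.\tag{C.1}$$

Let $e_i(z)$ be $F_i(z)-\varepsilon h_i(z)$ clipped to $[-\sigma,\sigma]$. Suppressing $z$, define

$$I=\mathbb 1[0<h_1<M-1],\qquad Y=\varepsilon\,\xi\,(h_1-h_0)-\sigma(1-I).$$

A truly uniform pair $(h_0,\xi)$ has the following properties.

- Given $h_0$, the sign $\xi$ is uniform.
- Given $h_1=v$ with $0<v<M-1$, the pair is $(v-1,+1)$ or $(v+1,-1)$, so $\xi$ is again uniform.
- We have $\Pr[I=0]=2\varepsilon$. The product $\xi(h_1-h_0)$ is $0$ with probability $\varepsilon$ and is $1$ otherwise.

For such a pair, $Y$ therefore has mean $\mu=\varepsilon(1-\varepsilon-2\sigma)\ge\varepsilon/4$. Put

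$$Z_0=\xi e_0,\qquad Z_1=I\xi e_1+Y-\mu.$$

Both lie in $[-1,1]$. Whenever $\mathcal O$ meets its error bound, the clippings in $X_{F_i}$ and $e_i$ are inactive, and so

$$X_{F_0}=Z_0,\qquad X_{F_1}=\xi e_1+\varepsilon\xi(h_1-h_0)\ge Z_1+\mu.\tag{C.2}$$

Fix $i$ and two vertices $z\ne z'$. Since $\mathcal O$ is efficient, $Z_i(z)Z_i(z')$ is an efficiently computable randomized function of $C_i$, $\mathsf{PRF}_K(z)$ and $\mathsf{PRF}_K(z')$. Replace $C_i$ by an obfuscation of the equivalent circuit that holds the key punctured at $\{z,z'\}$ and the two values $h_i(z),h_i(z')$. Then replace the two pseudorandom pairs by independent uniform pairs. The expectation of $Z_i(z)Z_i(z')$ changes by $O(2^{-5\lambda})$.

In the new experiment, condition on the punctured key, the coins of $\mathsf{iO}$ and $\mathcal O$, and the values $h_i(z),h_i(z')$. This fixes $e_i(z)$ and $e_i(z')$, and the two pairs remain independent. For $i=0$, the conditional mean of $Z_0(z)$ is zero. For $i=1$, the conditional mean of $Z_1(z)$ is $\mathbb E[Y(z)\mid h_1(z)]-\mu$, a mean-zero function of $h_1(z)$ alone. The same holds at $z'$, and $h_1(z),h_1(z')$ are independent. In both cases the product has expectation zero.

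Two uniform vertices coincide with probability $2^{-5\lambda}$. So in the original experiment

$$\mathbb E\big[(\mathbb E_zZ_i(z))^2\big]=O(2^{-5\lambda}).$$

By Markov's inequality, $|\mathbb E_zZ_i(z)|\le2^{-2\lambda}$ except with probability $O(2^{-\lambda})$. With (C.2) and $\varepsilon\ge2^{-\lambda}$, this proves (C.1).

It now suffices to give a test that uses $K$ and errs with probability at most $0.01+\mathsf{negl}(\lambda)$ in each case of (C.1). By averaging, we can then fix $K$, $C_0$ and $C_1$ so that its advantage is at least $0.9$.

**Item 1.** Average $X_F(z)\in[-2\sigma,2\sigma]$ over $O(\sigma^2/\varepsilon^2)$ random vertices and compare the result with $\varepsilon/10$. Hoeffding's inequality bounds the error.

**Item 2.** From $F$ and $K$, build a circuit $G_F$ whose input consists of a vertex $z$ and $2\lambda$ further bits. Given $z$, it outputs $1$ with probability $\frac12+X_F(z)/(4\sigma)$, up to $2^{-2\lambda}$. By (C.1), for large $\lambda$,

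$$|\mathrm{bias}(G_{F_0})|\le2^{-\lambda},\qquad\mathrm{bias}(G_{F_1})\ge\varepsilon/(32\sigma).$$

A tester need not accept a circuit that is only nearly balanced, so we obfuscate first. Let $\ell$ be safe, and add $\ell$ dummy inputs by setting $G^+(y,v)=G_F(y)$. Our test runs the tester, amplified to error $0.01$, on $\mathsf{iO}(G^+)$ with the padding of Lemma 3.2. We define $m(\lambda)$ as a polynomial bound on the size of obfuscations with this padding. In the second case of (C.1) the tester rejects, because iO preserves the bias.

In the first case, let $y$ have $w$ bits and let $\beta=\mathrm{bias}(G_F)$. Then $2^w\beta$ is an integer and $|\beta|\le2^{-\ell-1}$, so

$$t=2^w\big(\tfrac12-(2^\ell-1)\beta\big)$$

is an integer in $[0,2^w]$. Let $W_u(y,v)$ equal $\mathbb 1[y<t]$ if $v=u$, and $G_F(y)$ otherwise. The number of inputs that it accepts is

$$(2^\ell-1)\,2^w(\tfrac12+\beta)+t=2^{w+\ell-1}.$$

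Thus $W_u$ is exactly balanced, and the tester accepts $\mathsf{iO}(W_u)$ with probability at least $0.99$. The tester has polynomial size. By Lemma 3.2, it accepts $\mathsf{iO}(G^+)$ with probability at least $0.99-\mathsf{negl}(\lambda)$. ∎

### C.3 Proof of Corollary 4.3

Theorem 4.1 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate.

Suppose (a) fails for a negligible $\gamma$, which we may take to be nonincreasing. Fix any obfuscator and its polynomial $m$ from Theorem 4.2, taken increasing with $m(\lambda)\ge\lambda$. For each large size $m'$ that has a tester, choose $\lambda$ with $m(\lambda)\le m'<m(\lambda+1)$. This gives $(m(\lambda),\gamma(\lambda))$-testers of size $\mathrm{poly}(\lambda)$ for infinitely many $\lambda$. Let $\varepsilon$ be the least power of two that is at least $\max(8\gamma(\lambda),2^{-\lambda})$. It is negligible, and Item 2 of Theorem 4.2 with $\sigma=1/4$ refutes (c).

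For the last assertion, decrease $\varepsilon$ to a power of two that is at most $\sigma$ and keeps $\sigma/\varepsilon$ polynomial. Then apply Item 1 of Theorem 4.2. ∎

### C.4 Proof of Theorem 4.4

Let $d=n+4\lambda$ be the seed length, so that $N=n+d$. Fix a context $c$ and a token $y$. Let $\pi$ be the probability that the sampler outputs $y$ on uniform coins, and let $\hat\pi$ be the fraction of seeds with $\widetilde f(c,w)=y$.

The pseudorandom function has level at least $d$. Applying its security to pairs of seeds gives $\mathbb E(\hat\pi-\pi)^2=O(2^{-d})$. So $|\hat\pi-\pi|>2^{-\lambda}/s$ has probability $O(s^22^{2\lambda-d})$. There are at most $2^ns$ pairs $(c,y)$, so the total failure probability is $O(s^32^{-2\lambda})$. Outside this event, the distance from $f(c)$ is at most $2^{-\lambda-1}+2^{-N-\lambda}\le2^{-\lambda}$ for every $c$. This proves Item 1.

For Item 2, let $U$ be uniform on $\mathcal T$. Since $|\mathcal T|\le s\le2^\ell$ for large $\lambda$, token probabilities differ by at most $2^{-4\ell}\le2^{-3\ell}U(y)$. The kernels are $(2^{-2\ell},2^{-3\ell})$-close, and Theorem 3.4 applies. The release does not depend on $\ell$. Under ETH, for a negligible distance bound $\delta>0$, Lemma 2.6 therefore lets us take $\ell=\min(\lfloor\frac14\log(1/\delta)\rfloor,\lceil\log\lambda\rceil^2)$.

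For Item 3, probabilities $\pi,\pi'$ within a factor $e^\gamma$ satisfy $|\pi-\pi'|\le\gamma(\pi+\pi')$. Take any safe $\ell$, round $\max(\gamma,2^{-2\ell})$ up to a multiple of $2^{-\lambda}$, and apply Theorem 3.4. ∎
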